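# Learning to Miss Finitely Many Outliers: Exact Thresholds and Minimax Rates for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-world classifiers must reject out-of-distribution (OOD) inputs that may bear no resemblance to the auxiliary outliers used in training. The usual guarantees for outlier exposure deteriorate with this discrepancy, which the learner can neither observe nor control. We ask how many times the discrepancy can cause a failure when each outlier met in deployment joins the auxiliary data. Assume that some model in the class separates in-distribution (ID) from OOD inputs. We prove that every class of VC dimension $d$ has a detector that misses at most $d$ outliers in an arbitrary infinite sequence, while its false-alarm rate vanishes as the number $n$ of ID samples grows. The number $d$ cannot be lowered. More generally, for every class and every budget of $k$ misses, we determine the minimax false-alarm rate up to factors polynomial in $k$ and an additive $O_k(1/n)$ term. This gives the exact number of misses that each class requires, which is $\lfloor D/2\rfloor$ for halfspaces in $\mathbb R^D$. It also gives the sharp rate $\Theta(n^{-1+d/(k+1)})$ for the hardest classes of VC dimension $d\le k$. For networks with $W$ parameters, $W$ rounds of exact worst-case outlier search suffice to reject every outlier.

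## 1 Introduction

A classifier deployed in the open world receives inputs that belong to none of its classes. OOD detection asks it to reject these inputs while accepting ID data. From ID data alone, this is possible only under strong conditions (Fang et al., 2022; Garov and Chaudhuri, 2025). Outlier exposure (Hendrycks et al., 2019) therefore adds auxiliary outliers to the training set.

Real outliers, however, can differ arbitrarily from auxiliary ones. Wang et al. (2023) measure the difference by a Wasserstein distance and propose Distributional-Augmented OOD Learning (DAL), which trains against the worst distribution in a ball of radius $\rho$ around the auxiliary data. Their Theorem 3 bounds the real detection risk by three terms: the optimal robust risk, a sampling error, and a multiple of $\max\{\mathrm W_c(D_{X_{\rm O}},D_{X_{\rm A}})-\rho,0\}$. Enlarging the ball trades the last term for the first, and more data removes neither.

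We study what can be guaranteed with no assumption on this distance. A deployed detector can be updated when a new kind of outlier appears, so we ask: *how many times can it be surprised?* Retraining a model on all outliers seen so far can fail at a constant rate, even for linear detectors in the plane (Proposition 1). We show that a different augmentation bounds the total number of failures. It relabels a few *ID training points* as outliers and records in how many ways the model class can still fit the data. The detector accepts an input only if exposing that input as an outlier would sharply reduce this flexibility.

Our contributions are as follows.

- We characterize the minimax false-alarm rate of every class, under every miss budget, by a combinatorial *branching number* (Theorem 1). The rate either stays bounded below by a constant or decays polynomially, and an integer invariant of the class gives the exact threshold (Theorem 2).
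- For VC dimension $d$, we show that $d$ misses suffice and can be necessary. With $k\ge d$ misses, the optimal worst-case rate is $n^{-1+d/(k+1)}$ (Theorem 3). The lower bound comes from Reed–Solomon codes.
- We extend the guarantee to worst-case outlier search by an adversary who sees the detector, and to a small overlap between ID and OOD data (Theorem 4). The extension covers every fixed ReLU or softmax architecture (Corollary 2).

Appendix A discusses related work, and Appendix B collects the notation.

## 2 Outlier Exposure

Let $\mathcal X$ be the feature space and $P$ the ID distribution on it.

**OOD Scoring.** A model $\mathbf f_{\mathbf w}$, a score $s$ and a threshold $\tau$ define a rejection region $\{x:s(x;\mathbf f_{\mathbf w})<\tau\}$. Let $\mathcal H$ be the class of these regions. In general, $\mathcal H$ may be any nonempty class of subsets of $\mathcal X$. We adopt the usual measurability conventions of VC theory.

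**Environments.** An *environment* is a pair $(P,O)$ with $O\in\mathcal H$ and $P(O)=0$. The points of $O$ are the possible outliers. The learner knows neither $P$ nor $O$. This is the realizability assumption, and we assume nothing further about how outliers are distributed.

**Problem 1 (Outlier Exposure with a Miss Budget).** A possibly randomized learner receives $S\sim P^n$ and a finite sequence $T$ of exposed outliers. It outputs a rejection region $R(S,T)\subseteq\mathcal X$, which need not belong to $\mathcal H$. The learner is *$k$-reliable* if, for every environment and every sequence $x_1,x_2,\ldots$ in $O$,
$$
\mathbb E\,\big|\{t: x_t\notin R(S,(x_1,\ldots,x_{t-1}))\}\big|\le k .
$$
Its *false-alarm rate* is the supremum of $\mathbb E\,P(R(S,T))$ over all environments and all fixed finite sequences $T$ in $O$.

**Model and Risks.** Let $\varepsilon_k(n)$ be the infimum of the false-alarm rate over all $k$-reliable learners for $\mathcal H$. Throughout, we write
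$$K=k+1.$$
Our lower bounds use only the expected number of misses. The detectors that attain our upper bounds on $\varepsilon_k(n)$ miss at most $k$ outliers with probability one.

Any auxiliary dataset can be placed at the start of the sequence. If the $x_t$ are drawn independently from arbitrary OOD distributions $Q_1,Q_2,\ldots$ on $O$, reliability says that the expected miss rates under the $Q_t$ *sum* to at most $k$. This holds whatever the distances between the $Q_t$.

## 3 Motivation

The natural strategy is to rerun outlier exposure, or DAL, after each new outlier. Both output a member of the model class, and this alone can defeat them.

**Proposition 1.** *Let $\mathcal H$ be the closed halfplanes of $\mathbb R^2$, and let $P$ be uniform on the unit disc. Suppose a learner always outputs a halfplane and has false-alarm rate at most $\varepsilon$. Then for every $m$ there are an environment $(P,O)$ and $m$ outliers of which the learner misses at least $(1/2-\varepsilon)m$ in expectation.*

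Classical online learning does not help, because halfplanes have infinite Littlestone dimension (Littlestone, 1988). Yet Corollary 1 gives a detector for this class that misses *one* outlier in total and has false-alarm rate $O(n^{-1/2})$.

The reason is that the detector may freely reject any region of small ID probability. The only difficult outliers are those that resemble fresh ID data, and the ID sample supplies examples of such points. We can therefore rehearse future failures by treating training points as outliers.

## 4 Learning Framework

For a finite sequence $U=(u_i)_{i\in I}$ of points, with repetitions allowed, the *trace* of $h$ on $U$ is $\{i:u_i\in h\}$. Let $\mathcal H_T=\{h\in\mathcal H:T\subseteq h\}$.

**Definition 1 (Augmentation Tree and Branching Number).** A *$(b,j)$-tree for $T$ on $U$* is a complete $b$-ary rooted tree of depth $j$ whose non-root nodes are labeled by indices in $I$, such that:

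1. siblings have distinct labels;
2. on every root-to-leaf path, the $j$ labels are distinct and form exactly the trace on $U$ of some $h\in\mathcal H_T$.

In particular, a $(b,0)$-tree exists if and only if some $h\in\mathcal H_T$ has empty trace. The *branching number* $B_k(n)$ is the largest $b$ for which a $(b,K)$-tree for $T=\emptyset$ exists on some sequence of $n$ points. It is $0$ if there is no such tree.

Each path is an augmentation of the auxiliary data: after its $j$ points are moved from the ID sample to $T$, some model still has zero training error. Set $b_j=B_k(n)+1+K-j$, and define the *level*
$$
\lambda(S,T)=\min\{j\in\{0,\ldots,K\}:\text{there is no }(b_j,j)\text{-tree for }T\text{ on }S\}.
$$
The minimum exists because $b_K>B_k(n)$. Our detector is
$$
R(S,T)=\{x:\ \lambda(S,T\cup\{x\})=\lambda(S,T)\ge1\}. \tag{1}
$$
The level also certifies the value of an auxiliary dataset without access to real OOD data. After training on $T$, the detector will miss at most $\lambda(S,T)-1$ further outliers (Lemma 1).

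### 4.1 Theoretical Supports

We first show that (1) is minimax optimal for every class, up to the factors displayed below. All proofs are in Appendices C and D.

**Theorem 1 (Minimax False-Alarm Rate).** *For every class $\mathcal H$, every $k\ge0$ and every $n\ge1$,*
$$
\frac{B_k(n)-3K^2}{4K^3\,n}\ \le\ \varepsilon_k(n)\ \le\ \frac{K\,(B_k(n)+K)}{n+1}.
$$
*The detector (1) attains the upper bound.*

Thus OOD detection is learnable with $k$ misses exactly when $B_k(n)=o(n)$. The next invariant decides when this happens.

**Definition 2 (Grid Rank).** An *$r\times L$ grid* is an array of points with $r$ rows and $L$ columns in which every choice of one entry per row is the trace of some $h\in\mathcal H$ on the array. The *grid rank* $\operatorname{gr}(\mathcal H)$ is the supremum of all $r\ge0$ such that $r\times L$ grids exist for every $L$.

This is a single-formula version of dp-rank from model theory, defined through Shelah's ict-patterns (see Simon, 2015, Chapter 4).

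**Theorem 2 (Exact Threshold).** *For every class $\mathcal H$ and every $k\ge 0$:*

1. *If $k<\operatorname{gr}(\mathcal H)$, then $\varepsilon_k(n)\ge 1/K^2$ for all $n$.*
2. *If $k\ge\operatorname{gr}(\mathcal H)$, then $\varepsilon_k(n)=O(n^{-c})$ for some $c=c(\mathcal H,k)>0$.*

*Moreover, $\operatorname{gr}(\mathcal H)\le\operatorname{VC}(\mathcal H)$, and one is finite if and only if the other is.*

Hence finite VC dimension is necessary and sufficient for learning with finitely many misses. We next determine how much each additional miss buys.

**Theorem 3 (Sharp Rate for VC Classes).** *Let $d\ge1$.*

1. *If $\operatorname{VC}(\mathcal H)\le d$, $k\ge d$ and $n\ge d$, then*
$$\varepsilon_k(n)\le \frac{2K^2}{n}\Big(\frac{en}{d}\Big)^{d/K}.$$
2. *There is a single countable class of VC dimension $d$ with the following properties. For $k<d$, it has $\varepsilon_k(n)\ge1/K^2$ for all $n$. For each $k\ge d$, it has $\varepsilon_k(n)\ge c_{d,k}\,n^{-1+d/K}$ for all large $n$, where $c_{d,k}>0$.*

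At the threshold $k=d$, the worst-case rate is $n^{-1/(d+1)}$. At $k=2d-1$ it is $n^{-1/2}$. Once $K\ge d\ln(en/d)$, it is at most $2eK^2/n$.

### 4.2 Proposed Algorithm

In Problem 1 the outliers do not depend on $S$. DAL and outlier mining (Chen et al., 2021; Ming et al., 2022) instead *search* for outliers on which the current detector fails. We handle this dependence by voting.

**Algorithm Design.** Let $\mathcal G\subseteq O$ be a search space fixed before the ID data are drawn. It may consist of label-preserving augmentations of an auxiliary dataset, or it may be all of $O$. The learner accesses $\mathcal G$ only through the search. Given independent blocks $S_1,\ldots,S_J\sim P^n$, let
$$
\bar R(T)=\{x:\ x\in R(S_i,T)\text{ for at least }J/(2K)\text{ indices }i\}.
$$

> **Algorithm 1: Outlier Exposure with Worst-Case Search**
>
> **Input:** ID blocks $S_1,\ldots,S_J$ and a budget $k$.
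>
> 1. Set $T=\emptyset$.
> 2. While $\mathcal G\setminus\bar R(T)$ is nonempty, obtain any point of it from the search and add that point to $T$.
>
> **Output:** the rejection region $\bar R(T)$.

Let $\Gamma(N)$ be the maximum, over sequences $U$ of $N$ points, of the number of distinct families $\{\text{trace of }h\text{ on }U:h\in\mathcal H_T\}$ as $T$ ranges over subsets of $\mathcal G$ of size at most $k$. This count is adapted from the reduction dimension of Yu and Blanchard (2026).

**Theorem 4 (Worst-Case Search and Overlap).** *Let $O\in\mathcal H$ satisfy $P(O)\le1/(4n)$, and put $\bar\varepsilon=K(B_k(n)+K)/(n+1)$. With probability at least*
$$1-17\,\Gamma(2Jn)\exp\big(-J/(8192K^2)\big),$$
*the following holds for every search, including one that sees all the ID data. Algorithm 1 adds at most $k$ points, every detector it forms satisfies $P(\bar R(T))\le256K^2\bar\varepsilon$, and its output contains $\mathcal G$.*

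For finite $\mathcal G$, every class satisfies $\Gamma\le(|\mathcal G|+1)^k$. The theorem also covers a deployment in which only the missed outliers are reported.

**Training and Inference.** Evaluating (1) takes $O(n^K)$ checks of whether $\mathcal H$ can fit a relabeled sample. A simpler rule attains the rate of Theorem 3 with two training calls per input.

Let $\Pi$ be the maximum number of traces on $2n$ points, and put $m=n\,\Pi^{-1/K}$. Besides $S$, draw ID batches $Z_0,Z_1,\ldots$ of sizes $m_i=\lfloor m2^{-i}\rfloor$, ending with the first empty batch. For a list $A$, let $\Psi(A)$ be the largest number of its entries covered by one $h\in\mathcal H$ that avoids $S$. Let $Z$ be the first batch with $\Psi(Z)\le k$, and
$$
\text{reject }x\quad\text{if and only if}\quad\Psi(Z,T,x)>\Psi(Z,T). \tag{2}
$$
Computing $\Psi(Z,T)$ is outlier exposure with the 0–1 loss and no ID training error, after the auxiliary data have been augmented by the ID batch $Z$.

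**Proposition 2.** *For $k\ge1$, rule (2) uses at most $3n$ ID points, misses at most $k$ outliers almost surely, and has false-alarm rate at most $5K\,\Pi^{1/K}/n$.*

## 5 Case Studies

### 5.1 Linear Probing

**Corollary 1.** *Let $\mathcal H$ be the closed halfspaces of $\mathbb R^D$, with $D\ge2$, and let $r=\lfloor D/2\rfloor$. Then $\varepsilon_k(n)\to0$ if and only if $k\ge r$. In that case $\varepsilon_k(n)=O_{D,k}(n^{-1+r/K})$, and this rate is tight whenever $r$ divides $K$.*

So a particular class can need far fewer misses than its VC dimension, which here is $D+1$.

### 5.2 Neural Networks

Consider a fixed architecture built from arithmetic operations, comparisons, exponentials and logarithms. This includes ReLU networks with the maximum softmax score or the energy score. Let $W$ count its real parameters, including the threshold.

**Corollary 2.** *Let $k\ge W$, let $O\in\mathcal H$ satisfy $P(O)\le\eta$, and let $\beta\in(0,1/2)$. Given $N\ge2$ ID samples and a search over $\mathcal G=O$, there is a learner for which the following holds with probability at least $1-\beta$. The search succeeds at most $k$ times, and every detector formed has ID rejection probability at most*
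$$
C\Big(\eta+\frac{\log(N/\beta)}{N}\Big)^{1-W/K},
$$
*where $C$ depends only on the architecture and $k$. The final detector has miss rate zero under every OOD distribution on $O$.*

### 5.3 Classification with Detection

Let $\mathcal F$ be a class of maps $\mathcal X\to\mathcal Y\cup\{\mathrm{OOD}\}$, with $\mathcal Y$ finite. Suppose that all inputs are labeled by some $f^*\in\mathcal F$ and that ID inputs receive labels in $\mathcal Y$. Let $\mathcal H$ consist of the sets $h_f=\{(x,y)\in\mathcal X\times\mathcal Y:y\ne f(x)\}$.

**Corollary 3.** *From $n$ labeled ID examples, one can build a predictor with the following guarantee on every input sequence that is independent of the sample and whose labels are revealed after each prediction. It outputs a wrong label from $\mathcal Y$ at most $k$ times in total. At every time, it rejects a fresh ID input with probability at most $K(B_k(n)+K)/(n+1)$.*

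For binary classification, rejection can be read as abstention. Every class of VC dimension $d$ can then be predicted with at most $d$ mistakes under oblivious clean-label injections, with abstention probability $O_d(n^{-1/(d+1)})$ on each clean round.

## 6 Conclusion

When the model class can separate ID from OOD data, an arbitrary discrepancy between auxiliary and real outliers need cause only finitely many failures, provided the class has finite VC dimension. The exact number is the grid rank, and the branching number gives the cost in false alarms. Attaining these bounds can require a detector outside the model class. Ours is obtained by augmenting the auxiliary outliers with ID points.

## A Related Works

**OOD Detection Theory.** Fang et al. (2022) and Garov and Chaudhuri (2025) study learning from ID data alone. Wang et al. (2023) study a fixed auxiliary distribution. Our case $k=0$ is a one-sided form of perfect selective classification (El-Yaniv and Wiener, 2010), which is governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016). Indeed, $B_0$ is a one-sided star number. The new content of Theorem 1 is the case $k\ge1$.

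**Mistakes and Abstentions.** For a finite class and fully adversarial inputs, Sayedi et al. (2010) trade $k$ mistakes for about $(k+1)|\mathcal H|^{1/(k+1)}$ abstentions. Zhang and Chaudhuri (2016) characterize that game, which requires finite Littlestone dimension. The $(k+1)$-st root in Theorem 3 is the analogue of their trade-off. Goldwasser et al. (2020) allow arbitrary test points for all VC classes when the whole test set is given in advance.

The closest line of work concerns adversarial injections. When the clean distribution is known, Goel et al. (2023) obtain $O(d^2\log t)$ errors in $t$ rounds, and Blanchard et al. (2026) improve this to $O(d\log t)$. Goel et al. also observe a horizon-free mistake bound for unions of intervals. When the distribution is unknown, Yu and Blanchard (2026), Edelman and Goel (2026), and Blanchard et al. (2026) prove polynomial trade-offs. The weak learners of Yu and Blanchard already use clean samples. Edelman and Goel raise the question of trading such samples against errors, and Corollary 3 gives a trade-off of this kind for oblivious injections. To our knowledge, the exact finite threshold, the class-by-class characterization, and the sharp rate for a fixed budget are new.

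**Borrowed Ideas.** Leave-several-out potentials were suggested by Goel et al. and developed by Edelman and Goel. The latter also use paths in a tree as a hard class of VC dimension one; our code construction gives the optimal branching for every $d$. Counting small traces in two ways underlies the fractional Helly theorem of Matoušek (2004). Mixing held-out ID points with suspected outliers, as in (2), appears in batch novelty detection (Marandon et al., 2024).

## B Notations

| Notation | Description |
|---|---|
| $P$, $S$, $n$ | ID distribution, ID sample, and sample size |
| $O$, $T$ | true OOD region and exposed outliers |
| $\mathcal H$, $\mathcal H_T$ | model class and its members containing $T$ |
| $k$, $K$ | miss budget and $k+1$ |
| $\varepsilon_k(n)$, $B_k(n)$ | minimax false-alarm rate and branching number |
| $M_K(n)$ | maximum number of $K$-element traces on $n$ points |
| $U^{-i}$ | the sequence $U$ with index $i$ removed |

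## C Proofs of Theorems

### C.1 Proof of Proposition 1

Draw independent uniform signs $\sigma_1,\ldots,\sigma_m$. Put $\varphi_1=0$ and $\varphi_{t+1}=\varphi_t+\sigma_t2^{-t}$. Then $\sigma_t(\varphi_{m+1}-\varphi_t)\in[2^{-m},1)$ for every $t\le m$. Define
$$
v_t=2^{m+2}(-\sin\varphi_t,\cos\varphi_t),\qquad x_t=\sigma_tv_t,\qquad w=(\cos\varphi_{m+1},\sin\varphi_{m+1}).
$$
We have $\langle w,x_t\rangle\ge2^{m+2}\sin(2^{-m})\ge2$. So every $x_t$ lies in $O=\{x:\langle w,x\rangle\ge2\}$, which avoids the unit disc.

A halfplane containing both $v_t$ and $-v_t$ contains the origin and has $P$-mass at least $1/2$. By Markov's inequality, the learner's halfplane at time $t$ contains both points with probability at most $2\varepsilon$. Otherwise it misses $x_t$ with conditional probability at least $1/2$, because $\sigma_t$ is independent of that halfplane and of $v_t$. Sum over $t$, and fix signs that attain at least the average. ∎

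### C.2 Proof of Theorem 1

The sample avoids $O$ almost surely, so Lemmas 1 and 2 give the upper bound.

The lower bound is trivial if $B_k(n)\le1$. Otherwise apply Lemma 3 with $N=n$, $b=B_k(n)-1$ and $\mu=1/(2K^2n)$. This gives
$$
\varepsilon_k(n)\ge\frac1{2K^2n}\Big(\frac{B_k(n)-1}{2K}-K\Big)\ge\frac{B_k(n)-3K^2}{4K^3n}.\qquad∎
$$

### C.3 Proof of Theorem 2

**Case 1: $k<\operatorname{gr}(\mathcal H)$.** Deleting rows from a grid leaves a grid, so $K\times L$ grids exist for all $L$. Each gives an $(L,K)$-tree on $KL$ points, in which the children at depth $j$ are the entries of row $j$. Apply Lemma 3 with $b=L-1$ and $\mu=1/(KL)$. Letting $L\to\infty$ gives $\varepsilon_k(n)\ge1/K^2$.

**Case 2: $k\ge\operatorname{gr}(\mathcal H)$.** For some $L\ge2$ there is no $K\times L$ grid. On any $n$ points, the $K$-element traces therefore form a $K$-uniform hypergraph with no complete $K$-partite subhypergraph whose parts have size $L$. By Erdős (1964), such a hypergraph has $O_{K,L}(n^{K-1/L^{K-1}})$ edges. (For $K=1$ this is immediate.) Lemma 4 and Theorem 1 give $\varepsilon_k(n)=O(n^{-1/(KL^{k})})$.

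Finally, the first column of an $r\times2$ grid is shattered, so $\operatorname{gr}(\mathcal H)\le\operatorname{VC}(\mathcal H)$. Any $rL$ shattered points form an $r\times L$ grid, so infinite VC dimension implies infinite grid rank. ∎

### C.4 Proof of Theorem 3

The Sauer–Shelah lemma gives $M_K(n)\le(en/d)^d$. Part 1 follows from Lemma 4 and Theorem 1.

**Construction.** For part 2, fix $K>d$ and a prime $q\ge K$. Let $a=(a_1,\ldots,a_K)$ range over tuples of polynomials of degree less than $d$ over $\mathbb F_q$. Define
$$
x_j(a)=\Big(j,\ a_j,\ \big(a_i(j)\big)_{1\le i\le\min\{j-1,\,K-d\}}\Big),\qquad h_a=\{x_1(a),\ldots,x_K(a)\}.
$$
There are at most $q^d\cdot q^{K-d}$ points with a given first coordinate $j$, and hence at most $Kq^K$ points in all.

**Branching.** The point $x_j(a)$ depends only on $a_1,\ldots,a_j$, and it determines $a_j$. Choosing the polynomials one at a time therefore gives a $(q^d,K)$-tree whose paths are the sets $h_a$.

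**VC dimension.** Suppose that $d+1$ points are shattered. They lie in a common $h_a$, so they are $x_{j_0}(a),\ldots,x_{j_d}(a)$ with $j_0<\cdots<j_d$. In particular, $j_0\le K-d$.

Let $h_{a'}$ contain the last $d$ of these points. For each $i\le j_0$, the polynomials $a_i$ and $a'_i$ agree at $j_1,\ldots,j_d$, which are distinct in $\mathbb F_q$. Both have degree less than $d$, so $a_i=a'_i$. Hence $h_{a'}$ also contains $x_{j_0}(a)$. No set has trace equal to the last $d$ points, which contradicts shattering.

**A single class.** Take these classes for all $(K,q)$ on disjoint domains. On one more disjoint domain, a copy of $\mathbb N$, add all subsets of size at most $d$.

A shattered set lies in one domain, and sets from the other domains have empty trace on it. The traces ruled out above are nonempty, so the union has VC dimension exactly $d$. The last component contains $d\times L$ grids for all $L$, and Theorem 2 settles the case $k<d$.

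Now let $k\ge d$ and $n\ge K(2K)^K$. Bertrand's postulate gives a prime $q$ with $\frac12(n/K)^{1/K}<q\le(n/K)^{1/K}$, and this prime exceeds $K$. Pad the corresponding domain to $n$ points with copies of a point from another component. Then $B_k(n)\ge q^d\ge2^{-d}(n/K)^{d/K}$, and Theorem 1 completes the proof. ∎

### C.5 Proof of Theorem 4

**Number of rounds.** Each block avoids $O$ with probability at least $3/4$. By Hoeffding's inequality, at least $J/2$ blocks do so, except with probability $e^{-J/8}$.

On this event, take any $x_1,\ldots,x_K\in O$. By Lemma 1, each of these blocks rejects some $x_t$ given $\{x_1,\ldots,x_{t-1}\}$. Hence some $x_t$ receives at least $J/(2K)$ votes and lies in $\bar R(\{x_1,\ldots,x_{t-1}\})$. The loop therefore cannot add $K$ points. When it stops, $\mathcal G\subseteq\bar R(T)$.

**False alarms.** Let $g=\lfloor1/(32K\bar\varepsilon)\rfloor$. If $g=0$, the claimed bound exceeds one. Otherwise $1/(64K\bar\varepsilon)\le g\le n$. It then suffices to bound the probability of the event $\mathcal E$ that $P(\bar R(T))>4K/g$ for some $T\subseteq\mathcal G$ with $|T|\le k$.

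Draw independent ghost samples $G_i\sim P^g$. Let $Y_i(T)$ indicate that $G_i$ meets $R(S_i,T)$. Lemma 2 gives $\mathbb EY_i(T)\le g\bar\varepsilon\le1/(32K)$ for each fixed $T$.

The vector $(Y_i(T))_{i\le J}$ is determined by the traces of $\mathcal H_T$ on the at most $2Jn$ sampled points. It therefore takes at most $\Gamma(2Jn)$ values as $T$ varies. The VC inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability of a uniform deviation above $a$, over $J$ independent observations, by $8e^{-Ja^2/32}$ times the shatter coefficient. Taking $a=1/(16K)$ gives
$$
\Pr\Big[\exists T:\ \sum_iY_i(T)\ge\frac J{8K}\Big]\le8\,\Gamma(2Jn)\,e^{-J/(8192K^2)}. \tag{3}
$$

Now condition on blocks for which $\mathcal E$ holds, and fix a witness $T$. Call $i$ *heavy* if $P(R(S_i,T))>1/g$. At least $J/(4K)$ indices are heavy. Otherwise every point of $\bar R(T)$ would have at least $J/(4K)$ votes from the remaining indices, and Markov's inequality would give $P(\bar R(T))\le4K/g$.

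For heavy $i$, the variables $Y_i(T)$ are conditionally independent, and each equals one with probability at least $1-1/e>1/2$. With conditional probability at least $1/2$, at least half of them equal one, so the event in (3) occurs. Thus $\Pr[\mathcal E]$ is at most twice the right side of (3). Adding $e^{-J/8}$ proves the theorem. ∎

### C.6 Proof of Proposition 2

Adding one entry increases $\Psi$ by zero or one. The number of rejections among $x_1,\ldots,x_t$ is therefore $\Psi(Z,x_1,\ldots,x_t)-\Psi(Z)$. This is at least $t-k$, because $O$ avoids $S$ and contains every $x_s$.

Fix $S$, $T$ and $i$, and let $x\sim P$. Let $\mathcal A_i$ be the event that $\Psi(Z_i)\le k$ and $\Psi(Z_i,T,x)>\Psi(Z_i,T)$. Consider the $m_i+1$ ways to assign the role of $x$ within the list $(Z_i,x)$, and fix one maximizer $h$ for $\Psi(Z_i,T,x)$.

If $\mathcal A_i$ holds for some assignment, then $h$ covers at most $K$ entries of $(Z_i,x)$. Every entry for which $\mathcal A_i$ holds is covered by $h$, since removing an uncovered entry does not lower the maximum. Exchangeability gives
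$$\Pr[\mathcal A_i\mid S]\le \frac{K}{m_i+1}\le \frac{K2^i}{m}.$$

A batch $i\ge1$ is selected only if $\Psi(Z_{i-1})\ge K$. Condition on the pooled points of $S$ and $Z_{i-1}$. There are at most $\Pi$ traces. Under the random split, a trace of size at least $K$ falls entirely in $Z_{i-1}$ with probability at most $(m_{i-1}/n)^K$. Hence $\Pr[\Psi(Z_{i-1})\ge K]\le2^{-(i-1)K}$.

Given $S$, this event is independent of $\mathcal A_i$. Since $K\ge2$, the false-alarm rate is at most
$$
\frac Km\Big(1+\sum_{i\ge1}2^{\,i-(i-1)K}\Big)\le\frac{5K}m .\qquad∎
$$

### C.7 Proof of Corollary 1

**Upper bound.** For $n$ points in general position in $\mathbb R^D$, halfspaces cut off $O_{D,K}(n^r)$ subsets of size at most $K$ (Clarkson and Shor, 1989). The same bound holds for arbitrary sequences. Indeed, each trace can be realized with no point on the boundary, so all traces survive a small perturbation into general position. Lemma 4 and Theorem 1 give the stated rate.

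**Lower bound.** Assign a closed interval $[s-\rho,s+\rho]$ to each non-root node of a $b$-ary tree of depth $\ell$, so that siblings are disjoint and lie inside their parent. Represent the interval by the point $p=(s,\,s^2-\rho^2-1)\in\mathbb R^2$. For $w_t=(2t,-1)/(1+t^2)$,
$$
\langle w_t,p\rangle\ge1\iff(s-t)^2\le\rho^2 .
$$
Choosing $t$ in the interval of a leaf therefore cuts out exactly the path to that leaf.

Place a copy of this configuration in each of $r$ orthogonal coordinate planes of $\mathbb R^D$. Let $w=(w_{t_1},\ldots,w_{t_r})$, with a zero appended if $D$ is odd. The halfspaces $\{x:\langle w,x\rangle\ge1\}$ cut out any prescribed choice of one path per copy, and they omit the origin.

Taking $\ell=1$ gives $r\times b$ grids for all $b$, so Theorem 2 shows that $k\ge r$ is necessary. If $K=r\ell$, traversing the copies in turn gives a $(b,K)$-tree on at most $Kb^\ell$ points. Padding with the origin yields $B_k(n)\ge\lfloor(n/K)^{r/K}\rfloor$, and Theorem 1 applies. ∎

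### C.8 Proof of Corollary 2

Let $D$ be the input dimension. The family $\{h_w:w\in\mathbb R^W\}$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two facts about definable families in this structure.

- **Growth** (Johnson and Laskowski, 2010; Aschenbrenner et al., 2016). A family with $p$ real parameters has $O(v^p)$ traces on $v$ points.
- **Cell decomposition** (Chernikov and Simon, 2015; Chernikov et al., 2020). There is a formula $\theta(w;y_1,\ldots,y_s)$ with the following property. For every finite set $U$ with $|U|\ge2$ and every $w$, some $y\in U^s$ satisfies $\theta(w;y)$, and all $w'$ satisfying $\theta(w';y)$ give the same trace on $U$.

By the second fact, the traces of $\mathcal H_T$ on $U$ are determined by the set of $y\in U^s$ satisfying
$$\exists w\ \big[\theta(w;y)\text{ and }T\subseteq h_w\big].$$
This formula defines a family with parameter $T\in\mathbb R^{kD}$. Smaller nonempty sets $T$ are padded by repetition, and the empty set adds one possibility. The first fact therefore gives $\Gamma(v)=O(v^{skD})$. Together with Lemma 4, it also gives $B_k(n)=O(n^{W/K})$.

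Apply Theorem 4 with $J=\lceil C'\log(N/\beta)\rceil$ and $n=\lfloor\min\{N/J,\,1/(4\eta)\}\rfloor$. For $C'$ large enough, the failure probability is at most $\beta$. The false-alarm bound is $O(n^{-1+W/K})$, and $1/n\le2\max\{J/N,4\eta\}$ whenever $n\ge1$. If $n=0$, the claimed bound exceeds one for large $C$, and the learner rejects everything. ∎

### C.9 Proof of Corollary 3

Run (1) on $\mathcal X\times\mathcal Y$, with $P$ the ID joint distribution and $O=h_{f^*}$. On input $x$, output any $y$ with $(x,y)\notin R(S,T)$, and reject $x$ if there is none. Once $f^*(x)$ is revealed, add to $T$ all pairs $(x,y)$ with $y\ne f^*(x)$.

A wrong output label is an accepted point of $O$. It lowers the level, and adding further pairs cannot raise the level. As in Lemma 1, this happens at most $k$ times.

An ID input $x$ is rejected only if $(x,f^*(x))\in R(S,T)$. Since $T$ is independent of $S$, Lemma 2 bounds the probability of this event. ∎

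## D Necessary Lemmas

We repeatedly use the following *pruning* step. Take a $(b+1,j)$-tree for $T$ on $U$ and an index $i$. Delete every node labeled $i$, together with its descendants. Each remaining node loses at most one child, so we can trim the result to a $(b,j)$-tree that avoids $i$. This is a tree for $T$ both on $U$ and on $U^{-i}$.

**Lemma 1.** *Suppose that $O\in\mathcal H$ avoids $S$ and that $T\subseteq O$. Starting from $T$, the detector (1) misses at most $\lambda(S,T)-1\le k$ points of any sequence in $O$.*

*Proof.* A tree for $T\cup\{x\}$ is also a tree for $T$, so the level never increases. The set $O$ witnesses a tree of depth zero at all times, so the level stays at least one. By (1), every miss strictly lowers it. ∎

**Lemma 2.** *For every distribution $P$ and every fixed finite $T\subseteq\mathcal X$, the detector (1) satisfies $\mathbb E\,P(R(S,T))\le K(B_k(n)+K)/(n+1)$.*

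*Proof.* Fix $U=(u_1,\ldots,u_{n+1})$. For $1\le j\le K$, let
$$
E_j=\{i:\ \lambda(U^{-i},T\cup\{u_i\})=\lambda(U^{-i},T)=j\}.
$$
We claim that $|E_j|\le b_j$. Suppose not. For each $i\in E_j$, the definition of the level gives a $(b_{j-1},j-1)$-tree for $T\cup\{u_i\}$ on $U^{-i}$. Recall that $b_{j-1}=b_j+1$.

Take $b_j+1$ of these trees, label the root of the $i$-th by $i$, and attach them below a new root. A path in the new tree consists of an index $i$ and the trace on $U^{-i}$ of some $h\supseteq T\cup\{u_i\}$. This is exactly the trace of $h$ on $U$. We have thus built a $(b_j+1,j)$-tree for $T$ on $U$.

Prune any index $i_0\in E_j$. The result is a $(b_j,j)$-tree for $T$ on $U^{-i_0}$. This contradicts $\lambda(U^{-i_0},T)=j$ and proves the claim.

Hence at most $\sum_{j=1}^Kb_j\le K(B_k(n)+K)$ indices satisfy $u_i\in R(U^{-i},T)$. Take $U\sim P^{n+1}$ and use exchangeability. ∎

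**Lemma 3.** *Suppose that a $(b+1,K)$-tree for $\emptyset$ exists on $N$ points, where $b\ge1$. Then for every $n$ and every $0<\mu\le1/N$,*
$$
\varepsilon_k(n)\ge\mu\Big[b\Big(\frac1K-nK\mu\Big)-K\Big].
$$

*Proof.* Let the points be $u_1,\ldots,u_N$, and prune to a $(b,K)$-tree that avoids the index $N$. For each path $a=(a_1,\ldots,a_K)$, choose $h_a\in\mathcal H$ with trace $\{a_1,\ldots,a_K\}$, and put
$$
P_a=\mu\sum_{i\notin a}\delta_{u_i}+\big(1-(N-K)\mu\big)\delta_{u_N}.
$$
Each $(P_a,h_a)$ is an environment. Any two of the distributions $P_a$ are within total variation distance $K\mu$.

Take a $k$-reliable learner with false-alarm rate $\varepsilon$. Let $a$ be a uniformly random path, and write $T_j=(u_{a_1},\ldots,u_{a_{j-1}})$. In the environment $(P_a,h_a)$, the learner rejects at least one of $u_{a_1},\ldots,u_{a_K}$ in expectation. So for some $j$,
$$
\Pr_{a,\ S\sim P_a^n}\big[u_{a_j}\in R(S,T_j)\big]\ge1/K .
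$$

Let $a'$ share the first $j-1$ steps of $a$ and then continue uniformly and independently. Drawing $S$ from $P_{a'}^n$ instead of $P_a^n$ changes the probability above by at most $nK\mu$.

After this change, condition on $a'$, $S$ and the learner's randomness. The region $R(S,T_j)$ is then fixed, while $a_j$ is uniform on $b$ distinct indices. At most $K$ of these indices lie on $a'$. Each of the others whose point is rejected contributes $\mu$ to $P_{a'}(R(S,T_j))$. Since $T_j$ lies in $h_{a'}$, this mass has expectation at most $\varepsilon$. Therefore
$$
\frac1K-nK\mu\le\frac{K+\varepsilon/\mu}{b},
$$
which rearranges to the claim. ∎

**Lemma 4.** *$B_k(n)\le K\,M_K(n)^{1/K}$.*

*Proof.* The $b^K$ paths of a $(b,K)$-tree give distinct ordered tuples, because siblings have distinct labels. Each tuple is an ordering of a $K$-element trace. Thus $b^K\le K!\,M_K(n)\le K^KM_K(n)$. ∎

## E Further Discussions

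**Comparison with DAL.** The two guarantees rest on different assumptions. DAL trains once and needs no realizability, but its bound depends on an unobserved discrepancy and a Lipschitz constant. Our bounds involve neither quantity. They require updates, and they require that one member of the class contain all outliers while having little or no ID mass.

**Limitations.** Our results are statistical, and we report no experiments. Exact training and exact outlier search can be computationally hard, and the parameter count $W$ is large for modern networks. Theorems 1–3 concern outliers chosen independently of the ID sample, while the guarantee against an adaptive search depends on $\Gamma$. We do not determine the optimal polynomial dependence on $k$ in Theorem 1, or the exact rate for halfspaces when $\lfloor D/2\rfloor$ does not divide $k+1$.
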